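# SAMPLING LOCAL OPTIMA IN R^d: A QUANTUM ALGORITHM FOR PRODUCTS OF LINEAR FORMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We extend the sampling distribution of random binary search from the line to a class of multimodal functions in any dimension: a quadratic minus a weighted sum of logarithms of distances to hyperplanes. Such a function may have exponentially many local minima. We show that a quantum computer can sample from the extended distribution, to exponentially small error, in expected time polynomial in the input length and in the ratio of the weights. As a consequence we obtain an expected polynomial time quantum algorithm which, given $m$ rational unit vectors, finds a direction in which the product of their linear forms is at least $m^{-m/2}$ in absolute value. This bound is sharp, and its validity was established only recently, by a nonconstructive argument. We also give a classical search with the same distribution, but with no bound on its running time. Finally, in one dimension, we give an adaptive random binary search which in the limit samples all local minima equally often.

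## 1. Introduction

A randomizing algorithm for global optimization returns a local optimum drawn from some distribution. To say anything about the quality of the answer one has to know that distribution, and it is seldom known. One exception is random binary search on an interval, for which Zemel [16] found a product formula. The same formula governs the hook walk of Greene, Nijenhuis and Wilf [8] and the interval shrinkage process of Kerov [10]. In one dimension, however, the local optima can always be listed by a grid search. Sampling becomes indispensable in high dimension, where they are too many to list. There one would like a fast algorithm with an explicit sampling distribution, and a proof that this distribution favors good optima.

In this paper we obtain such an algorithm for the functions

$$f(x)=\tfrac12|x|^2-\sum_{i=1}^m a_i\log|\langle v_i,x\rangle-b_i|,\qquad x\in\mathbb R^d, \tag{1}$$

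where the $v_i$ are unit vectors and the weights $a_i$ are positive. Such a function has up to $2^m$ local minima. For $d=1$ the class contains every sign pattern that random binary search can encounter, and Zemel's formula says that a minimum $x$ is sampled with probability $1/f''(x)$. Our main result is that in every dimension a quantum computer can sample the minimum $x$ with probability $1/\det\nabla^2f(x)$, up to an exponentially small error. The expected time is polynomial in the length of the rational data and in $\max a_i/\min a_i$. No assumption is made on the position or conditioning of the hyperplanes.

The main application is to maximizing a product of linear forms on the sphere. The real polarization conjecture asserted that for any unit vectors $v_1,\dots,v_m$ there is a unit vector $u$ with

$$\prod_{i=1}^m|\langle v_i,u\rangle|\ge m^{-m/2}. \tag{2}$$

Orthonormal vectors show that no better bound is possible. For nearly three decades the general bounds fell short of (2) by an exponential factor. The conjecture was proved in 2026 by Martínez and Ortega-Moreno [13], together with the stronger inequality $\sum\langle v_i,u\rangle^{-2}\le m^2$. Extensions and other proofs appear in [2, 3, 7]. The argument of [13] averages over all local optima and does not tell which one to take. We know of no earlier polynomial time algorithm, classical or quantum, which attains (2). Our quantum algorithm attains (2) exactly. It attains the stronger inequality, and the weighted form of it due to Galicer, Ortega-Moreno and Pinasco [7], within a factor $1+\varepsilon$, at a cost polynomial also in $1/\varepsilon$.

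Several ingredients are known. That the inverse Hessian determinants sum to one goes back to Boole for $d=1$ and to Aomoto and Forrester [4] in higher dimension. These are also the weights used in [13]. Varchenko [14] attached to the critical points of a product of affine forms orthogonal eigenvectors whose squared norms are Hessians, and our analysis is a version of his construction. Sampling eigenvalues by phase estimation is standard [1, 6]. What makes the algorithm possible is that the *coordinates* of the minima of (1) are eigenvalues of explicit sparse matrices whose off-diagonal entries stay bounded, however degenerate the data are.

We add two classical results. The first is that Branin's trajectory method [5], run in complex space from a suitably distributed random angle, has the same sampling distribution. We have no polynomial bound for it, and we do not claim that the problem is classically hard. The second answers the question on adaptive search left open in [16]. For any function of one variable whose extrema are resolved by the working precision, a change of coordinate between iterations makes the limiting distribution of random binary search exactly uniform.

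The paper is organized as follows. Section 2 fixes the notation and treats the case $d=1$. Section 3 constructs the matrices, and section 4 gives the algorithm. Section 5 examines the quality of the sampled minimum, and section 6 deals with polarization. The two classical results occupy sections 7 and 8.

## 2. Notations and Preliminaries

Let $h_i(x)=\langle v_i,x\rangle-b_i$ and $W=\sum a_i$. The hyperplanes $h_i=0$ need not be distinct. The gradient and the Hessian of (1) are

$$F(x)=x-\sum_i\frac{a_iv_i}{h_i(x)},\qquad H(x)=I+\sum_i\frac{a_iv_iv_i^T}{h_i(x)^2}. \tag{3}$$

The hyperplanes divide $\mathbb R^d$ into open convex regions, which we call *valleys*. A valley is specified by the signs of $h_1,\dots,h_m$. On each valley $f$ is strongly convex and tends to infinity at the boundary. Hence each valley contains exactly one zero of $F$, which is a local minimum. Denote the set of local minima by $X$ and put

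$$p(x)=1/\det H(x),\qquad x\in X.$$

Once a valley is chosen, locating its minimum is a convex program. The difficulty lies in choosing the valley.

In statements about running time we assume that the $v_i$, $b_i$ and $a_i$ are rational, of total binary length $L$. A quantum algorithm may make intermediate measurements, and its time includes the classical computation which controls it.

We first explain the relation to random binary search. That algorithm picks a uniform point of the current interval, keeps the part to its left if the derivative there is positive and the part to its right otherwise, and repeats. Suppose the objective has minima $x_i$ separated by maxima $y_j$, with

$$x_1<y_1<x_2<\dots<y_{n-1}<x_n .$$

By Theorem 3(i) and formulas (10) and (11) of [16], the search converges to $x_i$ with probability

$$p_i=\frac{\prod_j|x_i-y_j|}{\prod_{k\ne i}|x_i-x_k|}. \tag{4}$$

This holds for any initial interval containing $[x_1,x_n]$.

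**Theorem 1.** After a translation, any such sequence is the sequence of minima and poles of a function (1) with $d=1$. For this function $p_i=1/f''(x_i)$.

*Proof.* Let $r(t)=\prod_k(t-x_k)/\prod_j(t-y_j)$. By interlacing, all residues of $r$ are negative. Thus $r(t)=t-c-\sum_ja_j/(t-y_j)$ with $a_j>0$. Translate so that $c=0$. Then $r=f'$ for a function (1), and $1/r'(x_i)$ is the right side of (4). □

## 3. Analysis

Let $\mathcal I$ be the family of sets $S\subseteq\{1,\dots,m\}$ for which the vectors $v_i$, $i\in S$, are linearly independent. We write $S+j$ and $S-i$ for adding and deleting an element. For $S\in\mathcal I$ we use the following objects:

- $P_S$, the orthogonal projection on the span of the $v_i$, $i\in S$;
- $g_S$, the volume of the parallelepiped which they span, with $g_\emptyset=1$;
- $o_S$, the unique point of that span at which $h_i=0$ for all $i\in S$, with $o_\emptyset=0$.

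If $j\notin S$ and $S+j\in\mathcal I$, let $\nu_{S,j}$ be the unit vector in the direction of $(I-P_S)v_j$. Since volume is base times height,

$$(I-P_S)v_j=\frac{g_{S+j}}{g_S}\,\nu_{S,j}. \tag{5}$$

For $\theta\in\mathbb R^d$ define a symmetric matrix $A(\theta)$, with rows and columns indexed by $\mathcal I$, by

$$A(\theta)_{S,S}=\langle\theta,o_S\rangle,\qquad A(\theta)_{S,S+j}=A(\theta)_{S+j,S}=\sqrt{a_j}\,\langle\theta,\nu_{S,j}\rangle. \tag{6}$$

All other entries are zero. For $x\in X$ define a vector $\psi(x)\in\mathbb R^{\mathcal I}$ by

$$\psi_S(x)=g_S\prod_{i\in S}\frac{\sqrt{a_i}}{h_i(x)}.$$

Finally, let $e_S$, $S\in\mathcal I$, be the standard basis of $\mathbb R^{\mathcal I}$.

**Theorem 2.**

(i) $A(\theta)\psi(x)=\langle\theta,x\rangle\,\psi(x)$ for all $\theta\in\mathbb R^d$ and $x\in X$.

(ii) The vectors $\sqrt{p(x)}\,\psi(x)$, $x\in X$, are orthonormal.

(iii) $\sum_{x\in X}p(x)=1$ and $e_\emptyset=\sum_{x\in X}p(x)\psi(x)$.

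In words, each local minimum is a joint eigenvalue of the matrices (6), and $p$ is the spectral distribution of the vector $e_\emptyset$.

*Proof.* (i) Fix $x\in X$ and $S\in\mathcal I$. We compute the two components of $x=(I-P_S)x+P_Sx$ separately. Since $F(x)=0$, we have $x=\sum_ja_jv_j/h_j(x)$. Apply $I-P_S$, which kills the $v_j$ lying in the span of $S$, and use (5). This gives

$$\psi_S(x)\,(I-P_S)x=\sum_{j\notin S,\ S+j\in\mathcal I}\sqrt{a_j}\,\psi_{S+j}(x)\,\nu_{S,j}. \tag{7}$$

Again by (5), the vectors $(g_{S-i}/g_S)\,\nu_{S-i,i}$, $i\in S$, form the basis of the span which is dual to the $v_i$, $i\in S$. Also $\langle v_i,P_Sx-o_S\rangle=h_i(x)$ for $i\in S$. Hence

$$\psi_S(x)\,(P_Sx-o_S)=\sum_{i\in S}\psi_S(x)\,h_i(x)\frac{g_{S-i}}{g_S}\,\nu_{S-i,i}=\sum_{i\in S}\sqrt{a_i}\,\psi_{S-i}(x)\,\nu_{S-i,i}. \tag{8}$$

Add (7) and (8) and take the inner product with $\theta$. The result is row $S$ of (i).

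(ii) Distinct minima give distinct eigenvalues of some symmetric matrix $A(\theta)$, so their vectors are orthogonal. By the Cauchy–Binet formula,

$$\det H(x)=\sum_{S\in\mathcal I}g_S^2\prod_{i\in S}\frac{a_i}{h_i(x)^2}=|\psi(x)|^2 .$$

(iii) Since $\psi_\emptyset=1$, Bessel's inequality for $e_\emptyset$ gives $\sum p(x)\le1$. Equality holds exactly when $e_\emptyset$ has the stated expansion. It is therefore enough to show that $\sum p(x)\ge1$.

Call $b=(b_1,\dots,b_m)$ generic if no family of hyperplanes with dependent normals has a common point. The generic $b$ are dense. By Zaslavsky's theorem [15], the number of valleys is $\sum(-1)^{|S|-\operatorname{rank}S}$, summed over the families $S$ which have a common point. For generic $b$ this number is $|\mathcal I|$. The vectors in (ii) then form a basis, and equality holds.

For arbitrary $b$ take generic $b^{(k)}\to b$. For a sign vector $\sigma$ let $p^{(k)}_\sigma$ be the weight of the minimum with signs $\sigma$ in the $k$-th problem, or zero if there is none. Along a subsequence, $p^{(k)}_\sigma\to p^*_\sigma$ for every $\sigma$, and $\sum p^*_\sigma=1$.

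Suppose $p^*_\sigma>0$. Since $\det H\ge1+a_i/h_i^2$, the numbers $1/h_i$ stay bounded at the corresponding minima. By the equation $F=0$, so do the minima themselves. A limit point of these minima is a point $x\in X$ with signs $\sigma$ and $p(x)=p^*_\sigma$. Distinct sign vectors give distinct points, so $\sum p(x)\ge1$. □

From now on $\bar x$ denotes a random local minimum with distribution $p$.

**Corollary 2.1.** For every $i$ and $\theta$,

$$\mathbb E\,\frac1{h_i(\bar x)^2}\le\frac1{a_i},\qquad \mathbb E\,\langle\theta,\bar x\rangle^2=\sum_ja_j\langle\theta,v_j\rangle^2. \tag{9}$$

In particular, $\mathbb E|\bar x|^2=W$.

*Proof.* The inequality is Bessel's inequality for $e_{\{i\}}$. Both sides of the equality are $|A(\theta)e_\emptyset|^2$, the left by Theorem 2 and the right by (6). □

For $b=0$ the inequality recovers the averaging arguments of [2, 7, 13]. It will serve us twice. It shows that the sampled minimum is good, and also that this minimum is far enough from the hyperplanes to be recognized at low precision.

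**Example 1.** Take $d=1$, hyperplanes at $\pm1$, and weights $3/2$. The minima are $-2,0,2$, and $f''$ equals $8/3,4,8/3$ there. The probabilities are $3/8,1/4,3/8$, as in the third example of [16].

**Example 2.** Take $d=m=2$, $b=0$, $a_1=a_2=1$ and $\langle v_1,v_2\rangle=\rho\in(-1,1)$. Two minima have $h_1=h_2=\pm\sqrt{1+\rho}$, each with probability $(1+\rho)/4$. The other two have $h_1=-h_2=\pm\sqrt{1-\rho}$, each with probability $(1-\rho)/4$. Thus $\mathbb E\,h_1^{-2}=1$ and $\mathbb E\,h_1^2=1+\rho^2$.

## 4. The Computation of a Sample

We can now state the main result.

**Theorem 3.** Suppose that $a_i\ge1$ for all $i$. There is a quantum algorithm which, given $0<\delta,\eta<1$, runs in expected time polynomial in $L$, $W$, $\log(1/\delta)$ and $\log(1/\eta)$ and has the following property. Its output $z$ can be coupled with $\bar x$ so that, with probability at least $1-\eta$, $z$ is a rational point in the valley of $\bar x$ and

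$$|z-\bar x|\le\delta,\qquad \min_i|h_i(\bar x)|\ge\sqrt{\eta/(8m)}. \tag{10}$$

Multiplying $x$ and $b$ by a constant, and the weights by its square, leaves $p$ unchanged. The algorithm thus applies to all positive weights, with $W/\min a_i$ in place of $W$ in the time bound.

We use two known subroutines. Let $B$ be a real symmetric matrix indexed by $\{0,1\}^m$, with $\|B\|\le\Lambda$, where $\Lambda\ge2$. Assume that:

- its entries can be computed to any number of bits in polynomial time;
- its nonzero off-diagonal entries join strings which differ in one position;
- these off-diagonal entries have absolute value at most $\alpha$.

(A) *Simulation* (Low and Wiebe [12, Theorems 7 and 10]). For $|t|\le1$, the controlled operation $e^{\mathrm itB}$ can be implemented with error $\gamma$ in time polynomial in $m$, $\alpha$, $\log\Lambda$, $\log(1/\gamma)$ and the time needed to compute an entry. Note that the diagonal enters only through $\log\Lambda$.

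(B) *Phase estimation* [6]. For $0<\varepsilon,\gamma\le1$ there is a measurement which, applied to an eigenvector of $B$, returns the eigenvalue to within $\varepsilon$ with probability at least $1-\gamma$. It acts on the register only through $O((1/\varepsilon+\log\Lambda)\log(2/\gamma))$ controlled operations $e^{\mathrm itB}$ with $|t|\le1$. Its remaining work is polynomial in $\log(\Lambda/\varepsilon)$ and $\log(2/\gamma)$.

To get (B) in this form, one estimates the phase of $e^{\mathrm iB/\Lambda}$, splits each required power into evolutions of duration at most one, and takes the median of repeated trials. Every complete record of outcomes in (B) acts on the register as a function of $B$.

*Proof of Theorem 3.* Identify subsets with strings in $\{0,1\}^m$. Let $B_i$ be the matrix $A(v_i)-b_iI$, extended by zero to the dependent sets. By Theorem 2(i),

$$B_i\psi(x)=h_i(x)\psi(x).$$

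Gaussian elimination decides whether $S\in\mathcal I$ and computes the rational vectors $o_S$ and $(I-P_S)v_j$ in polynomial time. Hence $B_i$ satisfies the assumptions above, with $\alpha=\sqrt W$ and $\log\Lambda$ polynomial in $L$.

Let $k^*=\lceil\log_4(8m/\eta)\rceil$. The algorithm is as follows.

1. Prepare a register of $m$ qubits in the state $e_\emptyset$. The same register is used throughout and is never reset.
2. For $i=1,\dots,m$, run stages $k=0,1,\dots,k^*$. At stage $k$, measure $B_i$ by (B) with accuracy $2^{-k}$. If the estimate exceeds $2^{-k}$ in absolute value, let $\sigma_i$ be its sign and pass to the next $i$. If this happens at no stage, report failure.
3. Minimize $f$ over the polytope $Q=\{z:\ \sigma_ih_i(z)\ge2^{-k^*}\text{ for all }i,\ \|z\|_\infty\le2^{k^*}W\}$, and output the point found. Report failure if none is found.

Suppose first that the operations $e^{\mathrm itB_i}$ are exact. By Theorem 2, the initial state is a superposition of the orthonormal vectors $\sqrt{p(x)}\,\psi(x)$ with amplitudes $\sqrt{p(x)}$. A complete record of step 2 acts as a product of functions of the $B_i$, so it multiplies each of these vectors by a scalar. By orthogonality, the probability of the record is the $p$-average of its probabilities on the individual vectors.

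We may therefore analyze step 2 as a classical experiment. First $\bar x$ is drawn from $p$. Then each measurement of $B_i$ returns $h_i(\bar x)$ to the requested accuracy, except with probability $\gamma$.

Choose the error parameters in (A) and (B) so that the sum of all failure probabilities and all simulation errors is at most $4^{-k^*}$. The number of calls is at most $2^{k^*}$ times a polynomial, so the logarithms of these parameters are polynomially bounded. The actual run can then be coupled with $\bar x$ so that, outside an event of probability $4^{-k^*}$, all estimates are accurate.

When the estimates are accurate, every sign which is recorded is correct. Moreover, stage $k$ for index $i$, if reached, records a sign whenever $|h_i(\bar x)|>2^{1-k}$. By (9) and Markov's inequality,

$$\Pr[\,|h_i(\bar x)|\le t\,]\le t^2. \tag{11}$$

Hence, with probability at least $1-m4^{1-k^*}-4^{-k^*}\ge1-\eta$, the vector $\sigma$ specifies the valley of $\bar x$ and

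$$\min_i|h_i(\bar x)|>2^{1-k^*}\ge\sqrt{\eta/(8m)}.$$

In this event $|\bar x|\le\sum a_i/|h_i(\bar x)|\le2^{k^*-1}W$, so $Q$ contains the ball of radius $2^{-k^*}$ about $\bar x$. On $Q$ the function $f$ is convex, and the logarithm of its Lipschitz constant is polynomially bounded. The ellipsoid method [9] finds in polynomial time a rational $z\in Q$ with $f(z)\le f(\bar x)+\delta^2/2$. Since $H\succeq I$, this implies $|z-\bar x|\le\delta$. We impose the same time limit on step 3 in every run.

It remains to bound the cost of step 2. Stage $k$ costs $2^k$ times a polynomial. By (11), it is reached for a given $i$ with probability at most $4^{2-k}+4^{-k^*}\le17\cdot4^{-k}$. Since $\sum_k2^k4^{-k}\le2$, the expected cost is polynomial. □

## 5. Properties

We next ask how good the sampled minimum is, and how its probability is related to the size of its valley. For the second question, let $p_C(c)$ be the probability of the valley $C$ when the term $|x|^2$ in (1) is replaced by $|x-c|^2$.

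**Theorem 4.**

(i) $\mathbb E f(\bar x)\le\frac12\sum_ia_i(1-\log a_i)$. If the $v_i$ are orthonormal and $b=0$, the right side is the global minimum of $f$.

(ii) $\int_{\mathbb R^d}p_C(c)\,dc=\operatorname{vol}(C)$ for every valley $C$.

*Proof.* (i) By Jensen's inequality and (9), $\mathbb E[-\log|h_i(\bar x)|]\le-\frac12\log a_i$. Also $\mathbb E|\bar x|^2=W$. In the orthonormal case $f$ is separable, and its minimum is attained where $h_i^2=a_i$ for all $i$.

(ii) The minimum in $C$ is now the unique solution of $F(x)=c$ in $C$. Thus $F$ maps $C$ diffeomorphically onto $\mathbb R^d$, and $p_C(c)$ is the Jacobian of the inverse map. □

Part (i) says that a single exact sample is optimal in the sense of worst case analysis. For given weights and unrestricted dimension, not even exhaustive search can guarantee a lower value. Of course, on a particular instance the sample need not be the global minimum.

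Part (ii) concerns the ideal, mentioned in [16], of sampling each valley in proportion to its size. This fails for a fixed function, but it holds on average over the center of the quadratic.

## 6. The Homogeneous Case

Let $b=0$. Taking the inner product of $F(x)=0$ with $x$ gives $|x|^2=W$ for every $x\in X$. The points of $X$ are thus the local maxima of $\prod|\langle v_i,x\rangle|^{a_i}$ on a sphere.

**Theorem 5.** Let $v_1,\dots,v_m$ be rational unit vectors. For each of the following conditions there is a quantum algorithm which finds a nonzero rational vector $z$ such that $u=z/|z|$ satisfies it. The answer is always correct.

(i) $\prod_i|\langle v_i,u\rangle|\ge m^{-m/2}$. The expected time is polynomial in the input length.

(ii) $\sum_i\lambda_i^2/\langle v_i,u\rangle^2\le1+\varepsilon$, for given rationals $\lambda_i>0$ with $\sum\lambda_i=1$ and $0<\varepsilon\le1$. The expected time is polynomial in the input length and $1/\varepsilon$.

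*Proof.* Both conditions can be tested exactly in rational arithmetic. It is therefore enough to give a trial which succeeds with inverse polynomial probability, and to repeat it.

Let $z$ be the output in Theorem 3. By (10), a suitable inverse polynomial $\delta$ brings the ratios $h_i(z)/h_i(\bar x)$ and $|z|/|\bar x|$ within any prescribed inverse polynomial distance of 1. So it suffices that $\bar x$ satisfy the condition with inverse polynomial slack and inverse polynomial probability. We then take $\eta$ to be at most half of the bound on that probability.

We begin with (ii). Let $N=\lceil8m/\varepsilon\rceil$ and $a_i=\lceil N\lambda_i\rceil$. Then $a_i\ge1$ and $W\le N+m$. Put $\Phi(z)=|z|^2\sum\lambda_i^2/\langle v_i,z\rangle^2$. By (9),

$$\mathbb E\,\Phi(\bar x)\le W\sum_i\frac{\lambda_i^2}{a_i}\le\frac WN\le1+\frac\varepsilon8 .$$

By Markov's inequality, $\Phi(\bar x)\le1+\varepsilon/2$ with probability at least $\varepsilon/4$. This proves (ii).

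For (i) we may assume $m\ge2$. The condition is $Y(z)\ge0$, where

$$Y(z)=\sum_i\log\frac{m\langle v_i,z\rangle^2}{|z|^2}\le m\log m.$$

Number the vectors so that $\rho=|\langle v_1,v_2\rangle|$ is the largest of the $|\langle v_i,v_j\rangle|$, $i\ne j$. There are two cases.

Suppose $\rho>m^{-3}$. Take all $a_i=1$ and put $t_i=h_i(\bar x)^2\in(0,m]$, so that $Y(\bar x)=\sum\log t_i$. The function $\varphi(t)=\log t+1/t-1$ has $\varphi(1)=0$ and $\varphi'(t)=(t-1)/t^2$. Hence $\varphi(t)\ge(t-1)^2/(2m^2)$ on $(0,m]$. By (9), $\mathbb E(1/t_i)\le1$ and $\mathbb E\,t_1\ge1+\rho^2$. Therefore

$$\mathbb E\,Y(\bar x)\ge\sum_i\mathbb E\,\varphi(t_i)\ge\frac{(\mathbb E\,t_1-1)^2}{2m^2}\ge\frac{\rho^4}{2m^2}\ge2\beta,\qquad\text{where }\beta=\tfrac14m^{-14}.$$

It follows that $Y(\bar x)\ge\beta$ with probability at least $\beta/(m\log m)$, as required.

Suppose $\rho\le m^{-3}$. In this case no sampling is needed. Write the Gram matrix of the $v_i$ as $G=I+D$, so that $\|D\|\le m\rho\le1/4$. Fix signs $\sigma_1,\sigma_2$ with $\sigma_1\sigma_2D_{12}=\rho$. If the remaining signs are chosen at random, the mean of $\sigma^TD\sigma$ is $2\rho$. Fixing them one at a time by conditional expectations, we find $\sigma\in\{\pm1\}^m$ with $\sigma^TD\sigma\ge2\rho$.

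Let $z=\sum_i(G^{-1}\sigma)_iv_i$. Then $\langle v_i,z\rangle=\sigma_i$ for all $i$. Since $G^{-1}=I-D+DG^{-1}D$,

$$|z|^2=\sigma^TG^{-1}\sigma\le m-2\rho+\tfrac43m^3\rho^2\le m.$$

Thus $Y(z)\ge0$. □

With $\lambda_i=1/m$, part (ii) gives $\sum\langle v_i,u\rangle^{-2}\le(1+\varepsilon)m^2$. We have made no attempt to optimize the polynomials.

## 7. A Classical Search

In one dimension the distribution $p$ is produced by a search which looks only at the derivative. We now show that in any dimension it is produced by a search which looks only at the gradient and the Hessian.

Formulas (3) define $F$ and $H$ on the complement $\Omega$ of the hyperplanes in $\mathbb C^d$, with $\langle\cdot,\cdot\rangle$ extended bilinearly. Let $J=\det H$. Branin's method [5] follows the differential equation

$$\dot z=-\operatorname{adj}(H(z))\,F(z). \tag{12}$$

We start it at a random point of a large circle, a device familiar from path lifting for polynomials in one variable (see, e.g., [11]).

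**Theorem 6.** Fix $f$. For almost every $\theta\in\mathbb R^d$ and all sufficiently large $R$, the following hold.

(i) For each angle $\phi$, the equation $F(z)=Re^{\mathrm i\phi}\theta$ has a unique solution $z_\phi$ within distance 1 of $Re^{\mathrm i\phi}\theta$.

(ii) For almost every $\phi$, the solution of (12) starting at $z_\phi$ converges to a point of $X$.

(iii) If $\phi$ has density $\operatorname{Re}(1/J(z_\phi))/2\pi$, the limit has distribution exactly $p$. If $\phi$ is uniform, the limit is $x$ with probability $p(x)(1+O(R^{-2}))$, where the constant depends on $f$ and $\theta$.

*Proof.* Along (12) we have $\dot F=-JF$. The trajectories therefore lie on the complex curve

$$\Gamma=\{(z,\zeta)\in\Omega\times\mathbb C:\ F(z)=\zeta\theta\}.$$

We shall show that (12) is an incompressible flow on $\Gamma$ with one source, and with a sink of strength $p(x)$ at each $x\in X$. Note first that

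$$\operatorname{Im}F(z)=\Big(I+\sum_i\frac{a_iv_iv_i^T}{|h_i(z)|^2}\Big)\operatorname{Im}z .$$

Hence all points of $\Gamma$ with real $\zeta$ are real. In particular, the points with $\zeta=0$ are those of $X$.

*Smoothness.* Choose $\theta$ so that $\langle v_i,\theta\rangle\ne0$ for all $i$, and so that $\theta$ is a regular value of $F(z)/\zeta$ on $\Omega\times(\mathbb C\setminus\{0\})$. By the algebraic form of Sard's theorem, the excluded $\theta$ lie in a proper algebraic subset of $\mathbb C^d$, which meets $\mathbb R^d$ in a null set.

The matrix $[H,-\theta]$ then has rank $d$ on all of $\Gamma$, since $J>0$ where $\zeta=0$. So $\Gamma$ is smooth. The vector $\tau=(\operatorname{adj}(H)\theta,J)$, whose entries are the maximal minors of that matrix up to sign, is tangent to $\Gamma$ and nowhere zero. Equation (12) is the flow of $-\zeta\tau$.

*Properness.* We claim that $\zeta:\Gamma\to\mathbb C$ is proper. Take a sequence in $\Gamma$ with $\zeta$ bounded. Passing to a subsequence, we have $h_i\to0$ for $i$ in some set $Z$, while the other $|h_i|$ are bounded below.

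Suppose $Z\ne\emptyset$, and let $P$ be the orthogonal projection on the span of the $v_i$, $i\in Z$. Then $Pz$ converges to a point $o$ with $h_i(o)=0$ for $i\in Z$. Put $w=Pz-o$, so that $w\to0$ and $\langle v_i,w\rangle=h_i(z)$ for $i\in Z$. We get

$$\zeta\langle\theta,w\rangle=\langle F(z),w\rangle=\langle Pz,w\rangle-\sum_{i\in Z}a_i-\sum_{i\notin Z}\frac{a_i\langle v_i,w\rangle}{h_i(z)} .$$

In the limit this reads $0=-\sum_{i\in Z}a_i$, which is impossible. So $Z=\emptyset$, and $z=\zeta\theta+\sum a_iv_i/h_i(z)$ stays in a compact subset of $\Omega$. This proves the claim.

Consequently $\zeta$ is nonconstant on each component of $\Gamma$. Also, $\Gamma$ is a compact Riemann surface $\bar\Gamma$, possibly disconnected, with finitely many points removed. We call these points *ends*. At each of them $\zeta=\infty$. Put

$$\omega=\frac{d\zeta}{\zeta J}.$$

Since $\omega(\zeta\tau)=1$, this form has neither zeros nor poles on $\Gamma\setminus X$.

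*The ends.* For large $|\zeta|$ the map $z\mapsto\zeta\theta+\sum a_iv_i/h_i(z)$ is a contraction of the unit ball about $\zeta\theta$. This proves (i). The fixed point depends holomorphically on $\zeta$ and defines one end, the *principal* end, near which $J=1+O(|\zeta|^{-2})$.

Approach any end along a path on which $\zeta$ is real. The points of the path are real, so $J\ge1+a_i/h_i^2$ for every $i$. If $J$ stays bounded, then $z-\zeta\theta$ is bounded. Hence every $|h_i|\to\infty$, and hence $z-\zeta\theta\to0$, so the end is the principal one. At every other end, therefore, $J$ has a pole and $\omega$ is holomorphic.

*The flow.* Remove from $\bar\Gamma$ the disc $|\zeta|>R$ about the principal end, and a small disc $|\zeta|<\varepsilon$ about each $x\in X$. Take $R$ large and $\varepsilon$ small, so that $\operatorname{Re}J>0$ on the closures of these discs. Call the remaining compact surface $M$. Since $\dot\zeta=-J\zeta$, trajectories cross the large circle only into $M$. They cross the small circles only out of $M$, and they then converge to the corresponding minima.

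In the local coordinate $s=\int\omega$ the flow is $\dot s=-1$. It thus preserves the area $|\omega|^2$ and the transverse measure $|\operatorname{Im}\omega|$. Since $\omega$ is holomorphic on $M$, the area of $M$ is finite, and only finitely many trajectories run into or out of an end.

Consider the points of the large circle whose trajectories remain in $M$ forever. If their transverse measure is $\kappa$, these disjoint trajectories sweep out an area $\kappa T$ in time $T$. Hence $\kappa=0$, which proves (ii).

The same argument applies backwards in time from the small circles. Up to null sets, the flow is therefore a measure preserving bijection from the large circle onto the union of the small ones. On each circle the transverse measure is $\operatorname{Re}(1/J)\,d\phi$, where $\phi=\arg\zeta$. By the mean value property its total is $2\pi$ on the large circle, and $2\pi/J(x)=2\pi p(x)$ on the circle about $x$. This gives the first assertion of (iii). The second follows since $\operatorname{Re}(1/J(z_\phi))=1+O(R^{-2})$. □

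The curve $\Gamma$ may have exponentially many sheets, and the proof gives no useful bound on how many of them a trajectory visits. We leave open whether Theorem 3, or even Theorem 5(i), can be matched by a classical polynomial time algorithm.

## 8. Adaptive Search

We return to an arbitrary objective on an interval of length $\ell$, accessible only through the sign of its derivative. Zemel [16] proved that splitting the interval at a minimum already found cannot make that minimum less likely to reappear. He asked whether some other adaptive strategy can.

The means we use is a change of coordinate. If the points are drawn uniformly in an increasing coordinate $w(t)$, then (4) holds with all distances measured in $w$. For instance, once $x_i$ is known one may take $w=(t-x_i)|t-x_i|$. Every factor of $p_i$ is then squared, and the probability of a repetition drops from $p_i$ to $p_i^2$. This answers the question as posed. A different coordinate removes, in the long run, the entire bias of the search.

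Assume that the extrema lie on a known grid of mesh $\delta\le\ell/2$. If they are more than $\delta$ apart, this can be arranged by reading the sign only at the midpoints of the cells. Declare the sign negative to the left of the interval and positive to its right. Close up the line by a point $\infty$, counted as a maximum and as a grid point. There are now $n$ minima and $n$ maxima, alternating on a circle.

The search starts at $c=\infty$. An iteration from the extremum $c$ cuts the circle at $c$ by means of the coordinate

$$w(t)=\frac1{c-t},$$

and runs random binary search in $w$ on $[-2/\delta,2/\delta]$. For $c=\infty$ it uses $w(t)=t$ and the original interval. If $c$ is a minimum, the signs are reversed, so that a maximum is sought. The iteration stops when only one grid point remains, and this point is the next $c$.

**Theorem 7.**

(i) An iteration requires $O(\log(\ell/\delta))$ sign evaluations on average.

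(ii) The probability of passing from a maximum $y$ to a minimum $x$ equals that of passing from $x$ to $y$. Both are

$$K(x,y)=\prod_{x'\ne x}\frac{|x'-y|}{|x'-x|}\ \prod_{y'\ne y}\frac{|y'-x|}{|y'-y|}, \tag{13}$$

where $x'$ runs over the minima, $y'$ runs over the maxima, and any distance to $\infty$ is read as 1.

(iii) The distribution of the $k$-th minimum found tends to the uniform distribution as $k\to\infty$. Between consecutive visits to $\infty$, the expected number of visits to each minimum is exactly 1.

*Proof.* (i) For finite $c$, the images of the other grid points lie in $[-1/\delta,1/\delta]$ and are at least $\delta/\ell^2$ apart. Each step multiplies the expected length of the interval by at most $3/4$, and the bound follows. The case $c=\infty$ is the same.

(ii) Let $c=y$ be a maximum. In the coordinate $w$, the $n$ minima and the other $n-1$ maxima interlace as in section 2. By (4), the probability of reaching $x$ is

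$$\prod_{y'\ne y}|w(x)-w(y')|\Big/\prod_{x'\ne x}|w(x)-w(x')| .$$

With our convention, $|w(s)-w(t)|=|s-t|/(|s-c|\,|t-c|)$ in all cases. The $n-1$ factors $|x-c|$ cancel between the numerator and the denominator, leaving (13). For an iteration from $x$, the roles of minima and maxima are exchanged. This exchange does not alter (13).

(iii) By (ii), the matrix $K$ is positive and doubly stochastic. The successive minima form a Markov chain with the positive doubly stochastic matrix $KK^T$, which gives the first assertion. The chain on all $2n$ extrema is irreducible, and its stationary distribution is uniform. The expected number of visits to a state between returns to $\infty$ is the ratio of the two stationary probabilities, namely 1. □

For the function of Theorem 1, the numbers $K(x,y)$ are the squared entries of the orthonormal vectors in Theorem 2. Their double stochasticity is thus the familiar orthogonality of the eigenvectors of a bordered diagonal matrix. The content of Theorem 7 is that each row and each column can be sampled with logarithmically many signs.

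**Example 3.** Let the minima be $0$ and $\pm(1+\varepsilon)$, and the finite maxima $\pm\varepsilon$. This is the worst case example of [16], in which an ordinary iteration finds the middle minimum with probability $\varepsilon^2/(1+\varepsilon)^2$. By (13), the adaptive search finds it at the third iteration with probability tending to $1/4$ as $\varepsilon\to0$.

The gain is not always so large. A narrow valley in the middle of a long slope remains invisible until some evaluation falls inside it, so the rate of convergence in (iii) must depend on the function. The limit, however, is uniform in every case.
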